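# Sharp Bounds on the Separability of Classes with the Cross-Entropy Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that an inter-class distance exceeds an intra-class distance by a prescribed factor, in the feature space of a Softmax classifier. Das and Chaudhuri (2019) stated a lower bound for this probability in terms of the cross-entropy loss, under three distributional assumptions. We show that their bound is false as stated: the assumptions allow the probability to be arbitrarily small at every loss value. We then prove a bound that needs none of the assumptions. It holds for every network, dataset and loss value, and uses one further number, a moment of the intra-class distance measured in the scale of the classifier. For every order of this moment, we determine the critical loss that guarantees separation with probability $1-\delta$, up to a factor tending to one as $\delta\to0$. The answer changes form at an explicit critical order. Finally, in the statistical model of Das and Chaudhuri with the Gaussian assumption replaced by a bound on an effective dimension, we find the worst-case failure probability with its exact leading constant.

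## 1 Introduction

Networks trained with the cross-entropy loss are routinely used to compare data points by the distances between their features. The loss does not involve these distances, which has motivated modifications such as the large-margin Softmax [7]. It is therefore natural to ask how much separation a given loss value guarantees.

Das and Chaudhuri [2] made this question precise. Draw two points from one class and a third point from another. How likely is the first point to be farther from the third than from the second? Their main result, [2, Theorem 4], is a lower bound on this probability. It assumes a particular distribution of the per-example loss, constant confusion ratios within each class, and Gaussian classifier weights. The bound stays away from one even as the loss $L$ tends to zero.

Later work approaches the question from three sides. The papers [1, 11, 14] relate classification-type losses to pairwise or triplet surrogate losses. The theory of neural collapse [13] describes the features at minimizers of a norm-constrained loss [8], and near them [12]. Closest to our setting, Galanti, György and Hutter [3] bound the few-shot nearest-mean error by the ratio of the class variances to the squared distance between the class means. For two classes and one shot, this error is the failure probability above, averaged over the two orders of the pair. With Jensen's inequality, their result gives a bound of order $1/\log^2(1/L)$. Luthra, Salunkhe and Galanti [9] obtain a bound for ten or more shots, whose leading constant is optimal in the many-shot limit. To our knowledge, the loss value needed for a prescribed separation probability has not been determined.

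Our contributions are the following. In **Theorem 1**, we give a counterexample to [2, Theorem 4], which shows that some information besides the loss is necessary. In **Theorem 2**, we bound the separation probability using the loss and one moment of the intra-class distance, with no assumption on the distributions and no near-optimality of the network. In **Theorem 3**, we show that the loss this bound requires for probability $1-\delta$ is optimal within a factor $1/\delta$. In **Theorem 4**, the main result, we close this gap asymptotically for every moment order. Lastly, in **Theorem 5**, we return to the model of [2] and obtain a bound that tends to one at the optimal rate, with the optimal constant.

## 2 Problem Description and Preliminaries

There are $C\ge2$ classes. A network consists of a measurable feature map $\phi$ into $\mathbb R^n$, $n\ge2$, and logits $z_j(x)=a_j^T\phi(x)+b_j$. The predicted probabilities are $\widehat y^{(j)}=e^{z_j}/\sum_k e^{z_k}$, and a point of class $j$ has loss $-\log\widehat y^{(j)}$. The class distributions are arbitrary, and may be empirical.

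Fix classes $c\ne c'$ and a factor $\gamma\ge1$. Draw $x_1,x_2$ from class $c$ and $x_3$ from class $c'$, independently. Put
$$\Delta\phi^{(c)}=\phi(x_1)-\phi(x_2),\qquad \Delta\phi^{(c,c')}=\phi(x_1)-\phi(x_3).$$
The *failure probability* is
$$f=\mathbb P\big(\|\Delta\phi^{(c,c')}\|^2\le\gamma\|\Delta\phi^{(c)}\|^2\big).$$
Let $L$ be the average of the expected losses on $c$ and on $c'$.

The assumptions of [2] are listed below. They appear only in Theorems 1 and 5.

- **(A1)** In each class the loss is distributed as $(\mu\alpha)^\beta$, where $\alpha$ is a standard exponential variable, $\beta>0$ and $\mu^\beta=L/\Gamma(\beta+1)$.
- **(A2)** For $j\neq k$, the ratio $\widehat y^{(j)}/(1-\widehat y^{(k)})$ is constant on class $k$.
- **(A3)** The matrix $A_c$ with rows $a_j-a_c$, $j\ne c$, has i.i.d. centered Gaussian entries.

Let $w=a_c-a_{c'}$, which we take to be nonzero. For $1\le p<\infty$, define the *spread*
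$$\rho_p=\|w\|\,\big(\mathbb E\|\Delta\phi^{(c)}\|^p\big)^{1/p}.$$
Like $f$ and $L$, it is unchanged when the features are multiplied and the weights divided by the same number. Given a bound $\rho>0$ on the spread, write
$$q=\gamma-\tfrac14,\qquad k_p=\max\{q^{p/2},\tfrac12\gamma^{p/2}\},\qquad D=D(\delta)=\rho\,(k_p/\delta)^{1/p}.$$
The first term in $k_p$ is strictly the larger one exactly when
$$p<p^*:=\frac{2\log2}{\log(\gamma/q)}.$$
We have $p^*\approx4.82$ for $\gamma=1$, and $p^*$ increases with $\gamma$. In particular $k_2=q$.

The proofs use the following notation. Let $X_i=\|w\|\phi(x_i)$ and $d=\|X_1-X_2\|$, so that $\mathbb E d^p=\rho_p^p$. For $i=1,2$, define
$$t_i=z_c(x_i)-z_{c'}(x_i),\qquad s=z_{c'}(x_3)-z_c(x_3),\qquad H_i=t_i+s=\Big\langle \frac{w}{\|w\|},X_i-X_3\Big\rangle .$$
Let $\ell(t)=\log(1+e^{-t})$. Removing the other classes from the Softmax denominator can only lower the loss, so
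$$\mathbb E\ell(t_1)+\mathbb E\ell(s)\le2L. \tag{1}$$
Let $F_i$ be the event $\|X_i-X_3\|^2\le\gamma d^2$, and let $I=\frac12(\mathbf 1_{F_1}+\mathbf 1_{F_2})$. Since $x_1,x_2$ are exchangeable, $f=\mathbb P(F_1)=\mathbb EI$. Finally, set
$$\Lambda=k_p^{1/p}\,I^{1-1/p}\,d\;\mathbf 1_{\{I>0\}}.$$

**Lemma 1.** *For every triple of points, $\frac12(H_1\mathbf 1_{F_1}+H_2\mathbf 1_{F_2})\le\Lambda$.*

**Proof:** If neither event holds, both sides vanish. If only $F_i$ holds, then $H_i/2\le\sqrt\gamma\,d/2\le\Lambda$. If both hold, the parallelogram law gives
$$\Big\|\frac{X_1+X_2}2-X_3\Big\|^2=\frac{\|X_1-X_3\|^2+\|X_2-X_3\|^2}2-\frac{d^2}4\le qd^2. \tag{2}$$
Hence $(H_1+H_2)/2\le\sqrt q\,d\le\Lambda$. ∎

## 3 Main Results

All proofs for this section are given in the supplementary material (Section 6).

Theorem 4 of [2] asserts that (A1)–(A3) imply $1-f\ge b(\gamma,L)$, for a positive number $b(\gamma,L)$ that does not depend on $n$. We begin by showing that no such bound can hold.

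**Theorem 1.** *Let $n\ge C\ge2$ and $L,\beta,\varepsilon>0$. There is a data distribution and a network satisfying (A1)–(A3), with all ratios in (A2) equal to $1/(C-1)$, such that for every $\gamma\ge1$,*
$$\mathbb P\big(\|\Delta\phi^{(c,c')}\|^2>\gamma\|\Delta\phi^{(c)}\|^2\big)\le\frac1{2(n-C+1)}+\varepsilon.$$

The construction uses the familiar fact that features can vary in directions that the logits ignore (see, for example, [5]).

The proof in [2] treats $A_c$ as independent of the distance vectors. Adding this as a hypothesis would make the statement vacuous for $C\geq3$. Indeed, (A1) and (A2) force $A_c\Delta\phi^{(c)}$ to be almost surely a nonzero multiple of the all-ones vector, an event of probability zero under independence.

The counterexample has a large spread. Our next theorem shows that a bound on the spread can replace all three assumptions.

**Theorem 2.** *Let $p\ge1$ and $0<\delta\le1$. For every network and data distribution with $\rho_p\le\rho$,*
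$$L\le\delta\log\big(1+e^{-D(\delta)/2}\big)\quad\Longrightarrow\quad\mathbb P\big(\|\Delta\phi^{(c,c')}\|^2>\gamma\|\Delta\phi^{(c)}\|^2\big)\ge1-\delta.$$
*More precisely, $L\ge f\,\ell(D(f)/2)$ whenever $f>0$.*

The same proof applies when the pair $(c,c')$ is chosen uniformly at random. Then $L$ is the class-balanced loss of the whole network, while $f$ and $\rho_p^p$ are averages over pairs.

To measure the quality of this bound, fix $C$ and $n$ and define the *critical loss*
$$L^*(\delta)=\inf\{L:\ \text{some network and data distribution have loss }L,\ \rho_p\le\rho\text{ and }f\ge\delta\}.$$
Every loss below $L^*(\delta)$ guarantees $f<\delta$, and no larger threshold has this property.

**Theorem 3.** *Let $0<\delta\le\frac12$ if $p<p^*$, and $0<\delta\le\frac14$ if $p\ge p^*$. For all $\rho>0$,*
$$\delta\,\ell(D/2)\le L^*(\delta)\le\ell(D/2).$$

**Corollary 1.** *Fix $\gamma,p,\rho$. As $L\to0$, the supremum of $f$ over all networks and data distributions with loss at most $L$ and $\rho_p\le\rho$ is*
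$$(1+o(1))\,k_p\Big(\frac{\rho}{2\log(1/L)}\Big)^p.$$

For comparison, take $\gamma=1$ and $p=2$, and suppose that both classes have spread $\rho$. The one-shot bound of [3] is 16 times the sum of the two class variances, divided by the squared distance between the means. By (1) and Jensen's inequality, that distance is at least $2\ell^{-1}(L)/\|w\|$. This gives $(4+o(1))\rho^2/\log^2(1/L)$. Corollary 1 replaces $4$ by $3/16$, and is exact for every $\gamma$ and $p$.

Neither side of Theorem 3 is asymptotically exact as $\delta\to0$. Our main theorem identifies the correct value.

**Theorem 4.** *Fix $\gamma\ge1$, $p\ge1$ and $\rho_0>0$. Let $\rho\ge\rho_0$ and $\delta\in(0,\frac12]$ vary so that $D\to\infty$. Then*
$$L^*(\delta)=(1+o(1))\cdot\begin{cases}(2\delta)^{1/4}\,e^{-D/2}&\text{if }p<p^*,\\[2pt] \delta^{1/2}\,e^{-D/2}&\text{if }p\ge p^*\text{ and }\delta\to0.\end{cases}$$

For fixed $\rho$, the conditions $D\to\infty$ and $\delta\to0$ coincide, so every moment order is covered. In the basic case $\gamma=1$, $p=2$, the critical loss is asymptotic to
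$$(2\delta)^{1/4}\exp\Big(-\frac{\sqrt3\,\rho}{4\sqrt\delta}\Big).$$
The change at $p^*$ reflects a change in the worst configuration. Below $p^*$, it is an isosceles triangle, and both orderings of the two points of class $c$ fail. From $p^*$ on, only one ordering fails.

We finally return to the model of [2]. We keep (A1) and (A2), and replace (A3) by the following condition.

- **(A3′)** $\rho_2^2\le N\,\mathbb E\langle w,\Delta\phi^{(c)}\rangle^2$.

This says that the direction $w$ carries at least a fraction $1/N$ of the variance of class $c$, so $N$ is an effective dimension. It holds with $N=n$ if the class covariance is isotropic. Under (A2), it also holds if $A_c$ has full row rank and $\Delta\phi^{(c)}$ lies in its row space, with $N$ equal to $C-1$ times the squared condition number of $A_c$. No independence between weights and features is required.

**Theorem 5.** *Under (A1), (A2) and (A3′), Theorem 2 applies at every loss value with $p=2$ and*
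$$\rho=\sqrt{2N}\Big(\frac{\pi\beta}{\sqrt6}+\frac{\sqrt{\Gamma(2\beta+1)}}{\Gamma(\beta+1)}\,L\Big).$$
*Moreover, fix $\gamma$, $\beta$, $N>1$ and $n\ge C$. As $L\to0$, the supremum of $f$ under these three assumptions is*
$$(1+o(1))\,\frac{(\gamma-\frac14)\,\pi^2\beta^2\,(N-1)}{12\log^2(1/L)}.$$

Thus the guaranteed separation probability tends to one. The expression $b(\gamma,L)$ of [2], by contrast, never exceeds $\mathbb P(\chi^2_{C-1}\le2(C-1))<1$.

**Dependence on the dataset and the architecture:** In Theorems 2–4, these enter only through $L$ and $\rho_p$. Both can be computed from the features and the last layer. The bounds do not otherwise depend on the feature dimension or the number of classes.

## 4 Numerical Illustrations

We evaluate the formulas above for $\gamma=1$ and $p=2$. No networks were trained for this paper.

For $C=10$, the bounds reported in [2] are $0.7251$ (MNIST, $n=128$, $L=0.0298$) and $0.5750$ (CIFAR-10, $n=512$, $L=0.4516$). With the same parameters and assumptions, Theorem 1 gives networks whose separation probabilities are below $0.005$ and $0.001$, respectively.

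At $L=0.0298$, Theorem 2 guarantees the value $0.7251$ whenever $\rho_2\le2.6$. Theorem 3 gives a network with smaller loss, $\rho_2=4.3$ and separation probability $0.72$.

The next table shows the critical loss for $\rho=10$, rounded to three digits. Its last column is the asymptotic expression, which is not itself a bound at these parameters.

| $\delta$ | Lower bound (Theorem 3) | Upper bound (Theorem 3) | Expression in Theorem 4 |
|---|---|---|---|
| 0.5 | $1.09\cdot10^{-3}$ | $2.19\cdot10^{-3}$ | $2.19\cdot10^{-3}$ |
| 0.25 | $4.33\cdot10^{-5}$ | $1.73\cdot10^{-4}$ | $1.46\cdot10^{-4}$ |
| 0.1 | $1.13\cdot10^{-7}$ | $1.13\cdot10^{-6}$ | $7.56\cdot10^{-7}$ |

## 5 Conclusions

The cross-entropy loss alone does not control the ordering of distances in feature space, even under the assumptions of [2]. Together with one moment of the intra-class distance it does, and we have determined the trade-off asymptotically. At moderate loss values our upper and lower bounds on the critical loss differ by a factor $1/\delta$, and its exact value there remains open. Our results concern the worst case, so a particular trained network may separate its classes much better.

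## 6 Supplementary Material

### 6.1 Proof of Theorem 1

We first specify the logits. For a point of class $k$, draw $\lambda=(\mu\alpha)^\beta$ as in (A1), and set
$$z_k=M:=\log\frac{C-1}{e^\lambda-1},\qquad z_j=0\quad(j\ne k). \tag{3}$$
The loss is $\log(1+(C-1)e^{-M})=\lambda$, and the wrong classes receive equal probabilities. So (A1) and (A2) hold for any network that outputs these logits up to a common shift.

The input is the pair $(\zeta,\omega)$, where $\zeta=(z_j-z_c)_{j\ne c}$ and $\omega\in\mathbb R^{n-C+1}$. In class $c$, the vector $\omega$ is independent of $\zeta$ and uniform on the $2(n-C+1)$ signed coordinate vectors. In the other classes, $\omega=0$.

Draw $A_c$ as in (A3). It has rank $C-1$ almost surely. Let $A_c^+$ be its pseudoinverse, and let the columns of $U$ be an orthonormal basis of its kernel. Take $a_c=0$, zero biases, the rows of $A_c$ as the other weights, and
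$$\phi(\zeta,\omega)=A_c^+\zeta+R\,U\omega,\qquad R>0.$$
Then $A_c\phi=\zeta$, so all three assumptions hold.

The two summands of $\phi$ lie in orthogonal subspaces. Hence
$$\|\Delta\phi^{(c,c')}\|^2=\|A_c^+(\zeta_1-\zeta_3)\|^2+R^2,$$
while $\|\Delta\phi^{(c)}\|^2\ge2R^2$ whenever $\omega_1\ne\omega_2$. Separation therefore requires $\omega_1=\omega_2$ or $\|A_c^+(\zeta_1-\zeta_3)\|>R$. The first event has probability $1/(2(n-C+1))$. The second has probability at most $\varepsilon$ once $R$ is large. ∎

### 6.2 Proof of Theorem 2

Suppose $f>0$. On $F_1$ we have $|H_1|\le\sqrt\gamma\,d$, so $H_1\mathbf 1_{F_1}$ is integrable. Exchangeability, Lemma 1 and Hölder's inequality give
$$\mathbb E[H_1;F_1]\le\mathbb E\Lambda\le k_p^{1/p}f^{1-1/p}\big(\mathbb E[d^p;I>0]\big)^{1/p}\le f\,D(f). \tag{4}$$
The function $\ell$ is positive, convex and decreasing. By (1) and Jensen's inequality,
$$L\ge\mathbb E\,\ell(H_1/2)\ge f\,\mathbb E[\ell(H_1/2)\mid F_1]\ge f\,\ell(D(f)/2).$$
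Since $\delta\mapsto\delta\,\ell(D(\delta)/2)$ is strictly increasing, the stated implication follows. ∎

For later use, note that (4) needs only $\mathbb E[d^p;I>0]\le\rho^p$.

### 6.3 Proof of Theorem 3 and Corollary 1

The lower bound follows from Theorem 2. For the upper bound, we place the features in a plane and take $\|w\|=1$. Class $c$ has two points $P_0,P_1$ at distance $d_0$, with masses $1-\nu$ and $\nu\le\frac12$. Class $c'$ is a single point $Q$. Thus $\rho_p^p=2\nu(1-\nu)d_0^p$.

*Case $p<p^*$.* Choose $2\nu(1-\nu)=\delta$ and $d_0=\rho\,\delta^{-1/p}$. Let
$$\|P_0-Q\|=\|P_1-Q\|=\sqrt\gamma\,d_0.$$
Failure occurs exactly when $X_1\ne X_2$, so $f=\delta$. Let $w$ point along the altitude from $Q$, whose length is $\sqrt q\,d_0=D$.

*Case $p\ge p^*$.* Choose $\nu(1-\nu)=\delta$ and $d_0=\rho\,(2\delta)^{-1/p}$. Let
$$P_1-Q=\sqrt\gamma\,d_0\,w=Dw,\qquad P_0-P_1\perp w.$$
Failure occurs when $(X_1,X_2)=(P_1,P_0)$, so $f\ge\delta$.

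In both cases $\rho_p=\rho$ and $\langle w,P_i-Q\rangle=D$ for $i=0,1$. A suitable bias makes all margins equal to $D/2$. For $C=2$, this gives $L=\ell(D/2)$.

For $C>2$, use coordinates $(v_1,v_2)$ with $v_1$ along $w$, and take $z_c=v_1+b$ and $z_{c'}=0$. Number the remaining classes $i=1,\dots,C-2$. Give class $i$ the logit $iv_2-i^2R$, and place it at $(0,2iR)$. As $R\to\infty$, the losses of these classes tend to zero, and the losses of $c$ and $c'$ tend to their two-class values. This proves Theorem 3.

For Corollary 1, fix $\varepsilon\in(0,1)$, and put $m=\log(1/L)$ and $\delta_\pm=(1\pm\varepsilon)k_p(\rho/2m)^p$. Then $D(\delta_\pm)/2=(1\pm\varepsilon)^{-1/p}m$. For small $L$, it follows that
$$\ell(D(\delta_-)/2)<L<\delta_+\,\ell(D(\delta_+)/2).$$
By Theorem 3, the supremum of $f$ lies between $\delta_-$ and $\delta_+$. ∎

### 6.4 Proof of Theorem 4

Set $J=2$ if $p<p^*$, and $J=1$ otherwise. We must show that $L^*(\delta)$ is asymptotic to
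$$L_0=(J\delta)^{1/(2J)}e^{-D/2}.$$
Implied constants, and the meaning of "large $D$", depend only on $\gamma,p,\rho_0$. Since $\delta\ge k_p\rho_0^pD^{-p}$, we have $\log(1/\delta)=O(\log D)$.

**Upper bound.** We modify the configurations of Section 6.3, keeping $\rho_p=\rho$ and $f\geq\delta$. As before, it suffices to treat $C=2$. The product $\mathbb Ee^{-t_1}\cdot e^{-s}$ does not depend on the bias, and the bias can be chosen to make its two factors equal. Since $\ell(t)\le e^{-t}$, this choice gives
$$L^2\le\mathbb Ee^{-t_1}\cdot e^{-s}.$$

For $J=2$, rotate $w$ until the margin of $P_0$ exceeds that of $P_1$ by $h=\log\frac{1-\nu}\nu$. This is possible because $h=O(\log D)$ and $d_0=D/\sqrt q$. If $\bar t$ is the midpoint of the two margins, then
$$\bar t+s=D\sqrt{1-h^2/d_0^2}=D-o(1),\qquad \mathbb Ee^{-t_1}=2\sqrt{\nu(1-\nu)}\,e^{-\bar t}=\sqrt{2\delta}\,e^{-\bar t}.$$

For $J=1$, rotate $P_0$ around $P_1$ until its margin exceeds that of $P_1$ by $2\log(1/\delta)$, which is less than $d_0$ for large $D$. As $\delta\to0$,
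$$\mathbb Ee^{-t_1}\cdot e^{-s}=(\nu+(1-\nu)\delta^2)e^{-D}=(1+o(1))\,\delta e^{-D}.$$
In both cases $L\le(1+o(1))L_0$.

**Lower bound.** Put $\theta=1-1/(2D)$. We show that, for large $D$, the conditions $\rho_p\le\rho$ and $L\le\theta^2L_0$ imply $f<\delta$.

We need a refinement of (2). For $i=1,2$, let $\xi_i$ be the component of $X_i-X_3$ orthogonal to $w$. Let $\hat\xi_i=\xi_i/\|\xi_i\|$, or a fixed unit vector if $\xi_i=0$. Define
$$\sigma=\tfrac12\big(1-\langle\hat\xi_1,\hat\xi_2\rangle\big)\in[0,1],\qquad \bar H=\tfrac12(H_1+H_2).$$
The weight $\sigma$ is the vector relaxation of a cut [4]. It will supply a factor $\frac12$, in the same role as the Motzkin–Straus bound for triangle-free graphs [6].

**Lemma 2.** *If $F_1$ and $F_2$ both hold and $\bar H\ge0$, then $\bar H^2\le\big(q-\frac3{16}(1-\sigma)\big)d^2$.*

The lemma is proved at the end of this subsection.

*Step 1: discarding small margins.* If $J=2$, let
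$$\kappa=\min\Big\{\frac3{32q},\ 2^{1/p}\sqrt{q/\gamma}-1\Big\},$$
which is positive because $p<p^*$. If $J=1$, let $\kappa=1$. Fix $0<\eta\le1/(4p)$ with $(1+\kappa)(1-2\eta)>1$. Define
$$B=\frac{\mathbb E\ell(t_1)}\theta,\qquad \tau=\log\frac{(J\delta)^{1/J}}B.$$
By (1), $0<B\le2L_0$, so $\tau\ge D/2-O(\log D)$.

For $i=1,2$, call $x_i$ *good* if $t_i\ge\tau-\eta D$. Call $x_3$ *good* if $s\ge D/2-\eta D$. Both thresholds exceed $\log D$ when $D$ is large. For $t\ge\log D$, the inequality $\log(1+x)\ge x-x^2/2$ gives $\ell(t)\ge\theta e^{-t}$. Consequently,
$$\mathbb E[e^{-t_1};x_1\text{ good}]\le B,\qquad \mathbb E[e^{-s};x_3\text{ good}]\le\mathbb E\ell(s)/\theta. \tag{5}$$
Markov's inequality and $J\delta\le1$ also give
$$\mathbb P(x_1\text{ not good})\le Be^{\tau-\eta D}\le e^{-\eta D},\qquad \mathbb P(x_3\text{ not good})\le\frac{2L_0}\theta e^{D/2-\eta D}\le4e^{-\eta D}. \tag{6}$$

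*Step 2: a pointwise inequality.* Fix a good $x_3$, and put $u=s+\tau$. For large $D$,
$$u\ge(1-2\eta)D\ge D/2.$$
Let $G$ be the event that $x_1$ and $x_2$ are both good. On $G$ we have $H_i\ge u-\eta D\ge(1-2\eta)u$. Hence, for large $D$,
$$(1+\kappa)H_i\ge u+1\qquad(i=1,2). \tag{7}$$
Define
$$Z=\begin{cases}\frac12\big(e^{u-H_1}+e^{u-H_2}\big)&\text{if }J=1,\\ \sigma\,e^{2(u-\bar H)}&\text{if }J=2.\end{cases}$$
We claim that, on $G$,
$$I\,(u+1/J)\le\Lambda+Z/J. \tag{8}$$

For $J=1$, this follows from Lemma 1 and $u+1\le H_i+e^{u-H_i}$.

Let $J=2$. The case $I=0$ is trivial. If only $F_i$ holds, then $d\ge H_i/\sqrt\gamma$, and (7) gives
$$2\Lambda=2^{1/p}\sqrt q\,d\ge(1+\kappa)H_i\ge u+1.$$
If both events hold, Lemma 2 and $(1-x)^{-1/2}\ge1+x/2$ give
$$\Lambda=\sqrt q\,d\ge\bar H\big(1+\kappa(1-\sigma)\big).$$
Therefore
$$\Lambda+\frac Z2\ge(1-\sigma)(1+\kappa)\bar H+\sigma\Big(\bar H+\frac12e^{2(u-\bar H)}\Big)\ge u+\frac12,$$
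by (7) and $e^x\ge1+x$. This proves (8).

*Step 3: averaging over $x_1,x_2$.* In this step all expectations are conditional on $x_3$. Note that $u-H_i=\tau-t_i$. For $J=1$, (5) gives $\mathbb E[Z;G]\le e^\tau B=\delta$. For $J=2$, the independence of $x_1$ and $x_2$ gives
$$\mathbb E[Z;G]=\frac{e^{2\tau}}2\Big(\mathbb E[e^{-t_1};x_1\text{ good}]^2-\big\|\mathbb E[e^{-t_1}\hat\xi_1;x_1\text{ good}]\big\|^2\Big)\le\frac{e^{2\tau}B^2}2=\delta.$$

Let $r=\mathbb E[I;G]/\delta$. Since $d$ is independent of $x_3$, Hölder's inequality and concavity give
$$\mathbb E[\Lambda;G]\le\delta D\,r^{1-1/p}\le\delta D\Big(r-\frac{r-1}p\Big),$$
where $r^0$ is read as $1$. Taking expectations in (8) yields
$$r\Big(u+\frac1J\Big)\le D\Big(r-\frac{r-1}p\Big)+\frac1J.$$
With $K=D/p+1/J$ and $v=D-u$, this reads $r(K-v)\le K$.

For large $D$ we have $K\ge2$ and $v\le2\eta D\le D/(2p)\le K-2$. It follows that
$$r\le\frac K{K-v}\le1+\frac{e^v-1}K. \tag{9}$$
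To check the second inequality, note that it is equivalent to $(K-v)(e^v-1-v)\ge v^2$.

- For $v\ge0$, use $K-v\ge2$ and $e^v-1-v\ge v^2/2$.
- For $v\le0$, use $K-v\ge2-v$ and the identity $(2-v)(e^v-1-v)-v^2=(2-v)e^v-2-v$. The right side vanishes at $0$ and has derivative $(1-v)e^v-1\le0$, so it is nonnegative for $v\le0$.

*Step 4: averaging over $x_3$.* By the definitions of $\tau$ and $L_0$, we have $e^v=Be^{-s}/L_0^2$. By (5), (1) and the inequality of arithmetic and geometric means,
$$\mathbb E[e^v;x_3\text{ good}]\le\frac{\mathbb E\ell(t_1)\,\mathbb E\ell(s)}{\theta^2L_0^2}\le\frac{L^2}{\theta^2L_0^2}\le\theta^2.$$
Combining this with (6) and (9) gives
$$f\le6e^{-\eta D}+\delta\Big(1-\frac{1-\theta^2}K\Big).$$
The quantity $\delta(1-\theta^2)/K$ is at least a positive constant times $D^{-p-2}$, so it exceeds $6e^{-\eta D}$ for large $D$. Thus $f<\delta$, and $L^*(\delta)\ge\theta^2L_0$. This proves Theorem 4. ∎

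**Proof of Lemma 2:** If $d=0$, the three points coincide and the claim is trivial. Otherwise rescale so that $d=1$, and put $h=|H_1-H_2|$. By (2),
$$\bar H^2\le q-\tfrac14\|\xi_1+\xi_2\|^2.$$
Writing $r_i=\|\xi_i\|$, we have
$$\|\xi_1+\xi_2\|^2=(r_1+r_2)^2-4r_1r_2\sigma\ge(1-\sigma)(r_1+r_2)^2\ge(1-\sigma)\|\xi_1-\xi_2\|^2=(1-\sigma)(1-h^2).$$
This proves the claim when $h\le\frac12$. When $h>\frac12$, we have $0\le\bar H=\max_iH_i-h/2\le\sqrt\gamma-\frac14$. Hence
$$\bar H^2\le\gamma-\tfrac12\sqrt\gamma+\tfrac1{16}\le q-\tfrac3{16}.\qquad∎$$

### 6.5 Proof of Theorem 5

**The bound on the spread.** Let $\lambda=(\mu\alpha)^\beta$ be the loss of $x_1$. By (A2), $t_1$ differs by a constant from
$$T=\log\frac{\widehat y^{(c)}}{1-\widehat y^{(c)}}=-\log(e^\lambda-1)=-\beta\log\mu-\beta\log\alpha-g,$$
where $g=\log\big((e^\lambda-1)/\lambda\big)\in[0,\lambda]$.

The variable $-\log\alpha$ has the standard Gumbel law, with variance $\pi^2/6$ and finite moments of all orders [10]. Also,
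$$\mathbb E\lambda^k=L^k\,\frac{\Gamma(k\beta+1)}{\Gamma(\beta+1)^k}.$$
By (A3′), $\rho_2^2\le N\,\mathbb E(t_1-t_2)^2=2N\operatorname{Var}T$. The triangle inequality for standard deviations now gives the stated value of $\rho$.

Put $m=\log(1/L)$. The same representation shows that, as $L\to0$,
$$\mathbb E(t_1-t_2)^2\to\frac{\pi^2\beta^2}3,\qquad \mathbb E(t_1-t_2)^4=O(1),\qquad \frac Tm\to1\text{ in probability}. \tag{10}$$

**Upper bound on $f$.** The spread stays bounded as $L\to0$, so Theorem 2 gives $f\to0$ uniformly over the model. Split $d^2$ into $(t_1-t_2)^2$ and the part orthogonal to $w$. By (A3′), the latter has expectation at most $(N-1)\mathbb E(t_1-t_2)^2$. Since $\mathbb P(I>0)\le2f$, the Cauchy–Schwarz inequality and (10) give
$$\mathbb E[d^2;I>0]\le(N-1)\mathbb E(t_1-t_2)^2+\sqrt{2f\,\mathbb E(t_1-t_2)^4}=\frac{(N-1)\pi^2\beta^2}3+o(1).$$
By the remark ending Section 6.2, this quantity may replace $\rho^2$ in Theorem 2, and hence in the upper bound of Corollary 1. As $k_2=q$, the claimed upper bound follows.

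**Lower bound on $f$.** Take the logits (3), so that $M=T+\log(C-1)$. Use the features
$$\phi=\Big(z_c-z_{c'},\ \omega,\ \big((z_j-z_{c'})/m\big)_{j\ne c,c'}\Big)\in\mathbb R^C,$$
padded with zeros if $n>C$. A linear last layer recovers the logits up to a common shift, and $w$ is the first coordinate vector. So (A1) and (A2) hold.

Outside class $c$, let $\omega=0$. In class $c$, let $\omega$ be independent of the logits and take the values $\pm d_0/2$ with probabilities $\nu$ and $1-\nu$. For fixed $\varepsilon>0$, choose
$$q\,d_0^2=4(1+\varepsilon)m^2,\qquad 2\nu(1-\nu)\,d_0^2=(N-1)\,\mathbb E(t_1-t_2)^2,$$
which is possible for small $L$. Only the first two coordinates vary within class $c$, so (A3′) holds with equality.

If $\omega_1\ne\omega_2$, then $\|\Delta\phi^{(c)}\|^2\ge d_0^2$. On the other hand,
$$\|\Delta\phi^{(c,c')}\|^2=(M_1+M_3)^2+\frac{d_0^2}4+(C-2)\frac{M_3^2}{m^2}.$$
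By (10), this is at most $\gamma d_0^2$ with probability tending to one, independently of $\omega_1,\omega_2$. Therefore
$$f\ge(1-o(1))\,2\nu(1-\nu)=(1-o(1))\,\frac{q\,\pi^2\beta^2(N-1)}{12(1+\varepsilon)m^2}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
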